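# A lower bound for kernel-based interior-point algorithms with exact line search on linear programs of fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel-based primal-dual interior-point algorithms multiply the barrier parameter by $1-\theta$ and then recenter. For their trigonometric kernel function with parameter $p\ge2$, Fathi-Hafshejani, Mansouri and Peyghami bound the number of recentering steps, in fixed dimension, by $O((1-\theta)^{-(p+1)/(2p)})$. We prove that a power of $1/(1-\theta)$ is necessary even with exact line search and even for linear programs. For every $d\ge1$ and every $\theta$ close enough to $1$, we construct a self-dual linear program of order $2d+11$ on which the algorithm, started on the central path, takes
$$\Omega\Big((1-\theta)^{-\frac{p+1}{2p}\cdot\frac{d}{2d+1}}\Big)$$
steps after one update. The program depends on $\theta$ and has $O(\log\frac1{1-\theta})$ bits, so the count is exponential in the input size. Similar bounds hold for the logarithmic kernel and for an exponential kernel.

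*Keywords:* kernel function, linear optimization, linear complementarity problem, exact line search, lower bound.

*AMS Subject Classification:* 90C51, 90C05, 90C33.

## 1 Introduction

Large-update Interior Point Methods (IPMs) based on kernel functions go back to Peng et al. [12] and Bai et al. [3]. Lesaja and Roos [7] gave a unified analysis for the Linear Complementarity Problem (LCP)
$$s=Mx+q,\qquad (x,s)\ge0,\qquad xs=0, \tag{1}$$
where $M\in\mathbb R^{n\times n}$ is a $P_*(\kappa)$-matrix in the sense of Kojima et al. [6]. We consider skew-symmetric $M$. Then $\kappa=0$, and (1) is the optimality system of the self-dual Linear Optimization (LO) problem
$$\min\{q^Tx:\ Mx+q\ge0,\ x\ge0\}. \tag{2}$$

Fathi-Hafshejani et al. [5] introduced a trigonometric kernel function with a parameter $p\ge2$. For fixed $n,\kappa,p$ and a fixed threshold $\tau\ge1$, their Theorem 1 and inequality (29) bound the number of inner iterations after an update $\mu:=(1-\theta)\mu$ by
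$$O\big((1-\theta)^{-\frac{p+1}{2p}}\big). \tag{3}$$
The bound also holds for exact line search, which reduces the proximity function at least as much as their default step. In their experiments on two small problems, with $\theta\le0.7$, the iteration counts for this kernel hardly depend on $\theta$. Moreover, repeated halving achieves the same reduction of $\mu$ in $O(\log\frac1{1-\theta})$ steps. One may therefore hope that a line search makes (3) logarithmic, at least for LO problems of fixed dimension.

The lower bounds known to us do not exclude this. Those of Powell [13] for Karmarkar's algorithm, of Todd and Ye [14] for long-step primal-dual algorithms, and of Allamigeon et al. [1] for path-following methods need a growing number of constraints. In fixed dimension the central path itself is no obstacle, since the IPM of Allamigeon et al. [2] has an iteration bound depending only on $n$. Ma et al. [8] recently improved the dependence on $\kappa$, which does not affect the question. The closest phenomena that we know are Mascarenhas's example [9], on which affine scaling with very long steps fails, and the cycles of the Newton-min algorithm found by Ben Gharbia and Gilbert [4]. Both concern methods that can fail to converge.

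In this paper we show that, as $\theta\to1$, the exponent in (3) cannot be replaced by any number below $\frac{p+1}{4p}$. This holds for LO problems with exact line search, whatever dependence on $n$ is allowed. To our knowledge, it is the first lower bound exponential in the input size for these algorithms on LO problems of fixed dimension. The proof covers a class of kernel functions with quadratic growth which includes the logarithmic one.

In our examples a few small variables move along a slowly widening spiral and block every step. Three ingredients have earlier sources.

- The spiral comes from a circulant matrix. The circulant of order three is of the type used by Morris [10] and in [4].
- The symmetric part of the circulant is imitated by two copies of the skew-symmetric part of Murty's matrix [11], which is test Problem 3 in [5]. This resembles the classical approximation of a resistor by a lossless ladder network.
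- A central starting point is obtained by bordering the matrix, as in the self-dual embedding of Ye et al. [15].

Section 2 recalls the algorithm, and Section 3 constructs the problems. Section 4 determines the steps taken on them. The lower bound is derived in Section 5, and Section 6 contains some remarks.

Products of vectors are coordinate-wise, $\mathbf e$ is the all-one vector, and $\mathbf e_1$ is the first unit vector. For an index set $J$, the corresponding subvector of $x$ is $x_J$. The notation $\Theta(g)$ denotes a quantity between two positive multiples of $g$.

## 2 The algorithm and the kernel functions

A kernel function is a function $\psi\in C^2(0,\infty)$ with $\psi''>0$ and $\psi(1)=\psi'(1)=0$. We put
$$r(t)=-t\psi'(t),\qquad \varphi(t)=\psi'(t)/t .$$

**Definition 1.** A kernel function is *admissible* if $\psi''(t)\to1$ as $t\to\infty$ and one of the following holds.

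- **(S)** For some $\beta>0$ and $t_0\in(0,1)$, the function $t^\beta r(t)$ is nonincreasing on $(0,t_0]$.
- **(L)** $r(t)$ has a finite positive limit as $t\to0$.

In both cases $\psi\to\infty$ at $0$ and at $\infty$. Also $\varphi\to-\infty$ at $0$ and $\varphi\to1$ at $\infty$.

The kernel function of [5] is
$$\psi(t)=\frac{t^2-1}2-(\sqrt3-1)^p\int_1^t\Big(\tan\frac{\pi(1+\xi)}{4+2\xi}-1\Big)^{-p}d\xi,\qquad p\ge2. \tag{4}$$
Here $\psi''\to1$ at infinity, and $t-\psi'(t)$ is $t^{-p}$ times a function that is smooth and positive near $0$. So (S) holds with $\beta=\frac12$. The exponential kernel $\frac{t^2-1}2+e^{1/t-1}-1$ also satisfies (S). The logarithmic kernel $\frac{t^2-1}2-\log t$ satisfies (L).

For a strictly feasible pair, let $v=\sqrt{xs/\mu}$ and $\Psi(v)=\sum_i\psi(v_i)$. The search direction is the unique solution of
$$\Delta s=M\Delta x,\qquad s\Delta x+x\Delta s=\mu\,r(v). \tag{5}$$

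**Algorithm 1** ([5]). Start with $x=s=\mathbf e$ and $\mu=1$. While $n\mu>\varepsilon$, perform the following outer iteration.

1. Replace $\mu$ by $(1-\theta)\mu$.
2. While $\Psi(v)>\tau$, solve (5) and replace $(x,s)$ by $(x,s)+\alpha(\Delta x,\Delta s)$, where $\alpha>0$ keeps the pair positive.

Let $f(\alpha)$ be the value of $\Psi$ after a step of size $\alpha$. Exact line search takes a minimizer of $f$, so that $f'(\alpha)=0$. Along the ray we have
$$2f'(\alpha)=\sum_i\varphi(v_i)\frac{d}{d\alpha}(x_is_i)=-\sum_i r(v_i)\frac d{d\alpha}\log(x_is_i). \tag{6}$$

**Remark 1.** Write (2) in standard form, with primal vector $(x,Mx+q)$. The dual slack vector is $(Mx'+q,x')$, where $x'$ is the dual variable. If the primal-dual LO algorithm of [3] starts at $x=x'=\mathbf e$, then $x=x'$ throughout, by uniqueness of the search direction. Its proximity function is $2\Psi$. Thus our results also apply to that algorithm.

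We take $q=\mathbf e-M\mathbf e$ and study the first outer iteration. Put $V=(1-\theta)^{-1/2}$ and multiply $x$, $s$ and $q$ by $V$. This leaves $v$, $f$ and the step sizes unchanged. So from now on $\mu=1$, and the starting point is $x=s=V\mathbf e$.

## 3 The new test problems

Fix an admissible $\psi$, an integer $d\ge1$ and a number $\omega>1$. Define

- in case (S): $k=5$, $\chi=0$ and $(m_0,\dots,m_4)=(1,2,\frac7{10},\frac{13}{10},0)$;
- in case (L): $k=3$, $\chi=1$ and $(m_0,m_1,m_2)=(1,2,0)$.

Let $C$ be the $k\times k$ matrix with $C_{ij}=m_{i-j}$, where subscripts of $m$ are read modulo $k$. Then
$$C+C^T=2\mathbf e\mathbf e^T. \tag{7}$$
The matrix $C$ is nonsingular. Indeed, one eigenvalue is $k$. The others have modulus $2|\sin\phi|(1-\frac35\cos\phi)$ in case (S) and $2|\sin\phi|$ in case (L), where $\phi=2\pi l/k$ and $0<l<k$.

The spiral is governed by the affine map $F:(y_2,\dots,y_k)\mapsto(F_2,\dots,F_k)$ defined by
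$$F_{j+1}=\Big(2-\frac{m_j}{m_{j-1}}\Big)y_j+\frac{\chi y_k}{m_{j-1}}\quad(2\le j<k),\qquad \sum_{j=2}^k m_{k-j}F_j=1. \tag{8}$$

**Lemma 1.** *The map $F$ has a positive rational fixed point $y^\circ$. There is a compact neighborhood $\mathcal Y\subset\mathbb R^{k-1}_{++}$ of $y^\circ$ with $F(\mathcal Y)\subset\operatorname{int}\mathcal Y$, on which $y_k\le1$ and $\max y_k/\min y_k\le\omega^{1/4}$.*

*Proof.* In case (L), $y^\circ=(\frac16,\frac23)$, and the linear part of $F$ has eigenvalues $0$ and $-\frac12$.

In case (S), $F_3=\frac{33}{20}y_2$, $F_4=\frac17y_3$ and $F_5=2y_4$, so there is a positive rational fixed point. A nonzero eigenvalue $\xi$ satisfies
$$1820\xi^3+1617\xi^2+660\xi+660=0.$$
Multiplying by $\xi-1$ gives $1820=203\xi^{-1}+957\xi^{-2}+660\xi^{-4}$. If $|\xi|\ge1$, this forces $\xi=1$, which is not a root of the cubic.

In both cases $F$ is therefore a contraction in some norm, and $y_k^\circ<1$ by (8). Take for $\mathcal Y$ a small ball around $y^\circ$. □

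The construction has three parameters, chosen in this order: a small $\eta>0$, a large $H$, and a large $V$. The number $\eta$ depends only on $\psi,d,\omega$ and is fixed in Lemma 4.

Constants in $O(\cdot)$ and $\Theta(\cdot)$ never depend on $H$ or $V$. They may depend on $\eta$, except in the proof of Lemma 4. We write $o(1)$ for a quantity whose absolute value has $\lim_{H\to\infty}\limsup_{V\to\infty}$ equal to zero, uniformly over the steps considered.

Let $n=2k+2d+1$. The quadratic equations
$$(2d+1)(1-\gamma_1)^2=2k(2\gamma_1-1),\qquad 2d(1-\gamma_2)^2=2\gamma_2-1 \tag{9}$$
have simple roots $\bar\gamma_1,\bar\gamma_2\in(\frac12,1)$. Put $\Gamma=2d(\bar\gamma_1\bar\gamma_2V)^2/m_{k-2}$, and define $0<\underline u<u<1$ by
$$-\psi'(u)=\sqrt\Gamma,\qquad \psi'(\underline u)\,\psi'(\omega u)=\Gamma. \tag{10}$$
Further, let
$$\Lambda=\frac{-\psi'(\omega u)}u,\qquad \bar r=r(\omega u)=\omega u^2\Lambda,\qquad T=\Lambda^{-\frac1{2d+1}},\qquad N=\Big\lfloor H^{-1}\Lambda^{\frac d{2d+1}}\Big\rfloor .$$
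Choose $h\in[Hu,2Hu)$ such that $h/V$ is a power of $2$.

As $V\to\infty$, we have $u,h,T\to0$ and $N\to\infty$. The number $uV=\Theta(r(u))$ is bounded away from zero, and tends to infinity in case (S). Hence $\Lambda=O(V/u)=O(V^2)$ and $N=O(V)$. Using also $H^2N^2\le T\Lambda$ and (10), we obtain
$$\frac1V=o(h),\quad NT^d\le\frac1H,\quad h^2N^2\le4T\bar r,\quad \frac{hN}V=O\Big(\frac TN\Big),\quad r(\underline u)=o(V^2). \tag{11}$$

The spiral will start near
$$y^*=\big(\lceil2/\eta\rceil,\ y_2^\circ,\dots,y_{k-1}^\circ,\ y_k^\circ+\sigma\big),\qquad z^*=Cy^*-\mathbf e,$$
where $1/\sigma=\lceil 2y_k^\circ h^2/(\omega u^2)\rceil$ in case (S) and $1/\sigma=\lceil\sqrt H\rceil$ in case (L). By (8), $z_k^*=\sigma=o(1)$. The other entries of $z^*$ are $\Theta(1)$. Moreover,
$$1/V=o(hz_j^*)\ \text{ for all }j,\qquad\text{and in case (S)}\quad 2h^2y_k^*z_k^*=(\omega+o(1))u^2. \tag{12}$$

Divide the $n$ indices into $I=\{1,\dots,k\}$, two sets $K_+,K_-$ of size $d$, a single index $g$, and a set $P$ of size $k$. Put $K=K_+\cup K_-$ and $Q=\{g\}\cup P$, and abbreviate $x_{K_\pm}$ to $x_\pm$.

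For $\gamma_1,\gamma_2$ near $\bar\gamma_1,\bar\gamma_2$, let $U=\gamma_1\gamma_2V$ and $b=h\mathbf e^Ty^*$. Define points $Z^{(j)}=(x^{(j)},s^{(j)})$ by $x^{(0)}=s^{(0)}=V\mathbf e$ and the following table.

| | $I$ | $K_\pm$ | $g$ | $P$ |
|---|---|---|---|---|
| $x^{(1)}$ | $2\gamma_1V\mathbf e-hz^*/\gamma_2$ | $\gamma_1V\mathbf e$ | $\gamma_1V$ | $0$ |
| $s^{(1)}$ | $hz^*/\gamma_2$ | $\gamma_1V\mathbf e$ | $\gamma_1V$ | $a_1\mathbf e$ |
| $x^{(2)}$ | $hy^*$ | $U\mathbf e\pm b\mathbf e_1$ | $0$ | $0$ |
| $s^{(2)}$ | $2hz^*$ | $U\mathbf e\mp b\mathbf e_1$ | $a_2$ | $a_3\mathbf e$ |

The numbers $a_1,a_2$ are determined by
$$(x^{(j-1)}-x^{(j)})^T(s^{(j-1)}-s^{(j)})=0,\qquad j=1,2. \tag{13}$$
Finally, let $W$ be the $d\times d$ matrix with $W_{ij}=\operatorname{sign}(i-j)$.

**Lemma 2.** *One can choose $\gamma_j=\bar\gamma_j+o(1)$, a number $a_3$ and a skew-symmetric matrix $M$ with the following properties.*

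*i) $a_1=2\gamma_1V+O(1/V)$ and $a_2=2U+O(1/V)$.*

*ii) The entries of $M$ are rational, are $O(1)$, and have $O(\log V)$ bits. The columns indexed by $P$ are equal.*

*iii) The three points satisfy $s=Mx+V(\mathbf e-M\mathbf e)$. Apart from terms linear in $x_Q$, the rows $I$ and $K$ of this system are*
$$\begin{aligned}s_I&=2(C-\mathbf e\mathbf e^T)x_I+\mathbf e\,\mathbf e^T(x_+-x_-)-2h\mathbf e,\\ s_\pm&=Wx_\pm\mp\mathbf e\,\mathbf e^Tx_I+U(\mathbf e-W\mathbf e).\end{aligned} \tag{14}$$

*Proof.* Substitute $a_1=2\gamma_1V$ and $a_2=2U$ in (13) and divide by $V^2$. The resulting equations are smooth in $\gamma_1,\gamma_2,h/V$, and are equivalent to (9) when $h/V=0$. By the implicit function theorem they have a solution $\bar\gamma_j+O(h/V)$. Round it to dyadic numbers with error at most $V^{-2}$. Then (13) gives i).

The matrix of (14) is skew-symmetric by (7). The point $Z^{(2)}$ satisfies (14), since $W\mathbf e_1=\mathbf e-\mathbf e_1$.

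Add a column for $x_g$, equal to the residual of $Z^{(1)}$ in (14) divided by $\gamma_1V$. Add the row that preserves skew-symmetry, and choose its constant term so that $Z^{(2)}$ satisfies it. Both points now satisfy the old rows. By (13) with $j=2$ and skew-symmetry, $Z^{(1)}$ also satisfies the new row.

Next add $k$ equal columns for $x_P$, each the residual of $Z^{(0)}$ divided by $kV$. Add the corresponding rows, with constant terms chosen so that $Z^{(1)}$ satisfies them. The residuals of $Z^{(0)}$ in these rows are equal, and their sum is zero by (13) with $j=1$. Define $a_3$ by evaluating these rows at $x^{(2)}$. This proves iii).

Part ii) follows because the entries of $Z^{(j)}/V$ are bounded rational numbers with $O(\log V)$ bits. □

## 4 Estimates for the step size

Call a step *accepted* if it keeps $(x,s)$ positive and $|f'(\alpha)|\le V^2/H$. Every exact line search step is accepted. We first show that two accepted steps lead to the start of the spiral.

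**Lemma 3.** *After one accepted step the iterate is $Z^{(1)}+O(1/V)$. After two accepted steps it is $Z^{(2)}+o(h)$, and*
$$s_k=(1+o(1))\,2hz_k^*,\qquad x_i=\Theta(1/V),\quad s_i=\Theta(V)\quad(i\in Q).$$

*Proof.* Put $\alpha_j=2-2\gamma_j\in(0,1)$ and $w=xs$. The coordinates in $P$ remain equal to each other, since the solution of (5) is unique.

*First step.* We have $x^{(1)}+s^{(1)}=(2-\alpha_1)V\mathbf e+O(1/V)$, and the identity plus $M$ has an inverse of norm at most $1$. Hence the search direction, multiplied by $\alpha_1/\varphi(V)$, equals $Z^{(1)}-Z^{(0)}+O(1/V)$. Let $\lambda$ be the parameter along this vector, and let a dot denote $d/d\lambda$.

By (12), the boundary is reached at $\lambda=1+O(V^{-2})$, where $x_P$ vanishes. Up to that point, $\varphi(v_i)=1+o(1)$ for $i\notin P$, again by (12). Also $\dot w_i=O(V^2)$, and $\sum_i\dot w_i=-n\alpha_1V^2$ because $\Delta x^T\Delta s=0$. By (6), an accepted step therefore satisfies, for $i\in P$,
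$$k(1-\varphi(v_i))\dot w_i=-(n\alpha_1+o(1))V^2,\qquad \dot w_i=-\big(\alpha_1+2\lambda(1-\alpha_1)+o(1)\big)V^2 .$$
Thus $1-\varphi(v_i)=\Theta(1)$, which gives $v_i=\Theta(1)$ and $x_i=\Theta(1/V)$. So the new iterate is $Z^{(1)}+O(1/V)$, and
$$\varphi(v_i)=1-\frac{n\alpha_1}{2k\gamma_1}+o(1)\qquad(i\in P). \tag{15}$$

*Second direction.* Let $(x,s)$ be this iterate. Multiply its search direction by $\alpha_2/\varphi(\gamma_1V)$, and write the result as $Z^{(2)}-Z^{(1)}+(\xi,M\xi)$. Since $t\varphi'(t)$ is bounded for $t\ge1$, we have $\varphi(v_i)=\varphi(\gamma_1V)+O(V^{-2})$ on $K\cup\{g\}$. Substituting the table into (5) gives
$$\frac{\xi_i}{x_i}+\frac{(M\xi)_i}{s_i}=\begin{cases}o(1),&i\in I,\\O(V^{-2}),&i\in K\cup\{g\},\\O(1),&i\in P.\end{cases} \tag{16}$$
Multiply row $i$ by $s_i$ if $i\notin P$, and by $x_i$ if $i\in P$. All right-hand sides become $o(h)$. Up to $o(1)$ in the coefficients, the left-hand sides become
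$$(M\xi)_I,\qquad(\xi+M\xi)_{K\cup\{g\}},\qquad\xi_P .$$

These forms vanish together only at $\xi=0$, whatever the bordering columns are. Indeed, $\xi^TM\xi=0$ first gives $\xi_{K\cup\{g\}}=0$. Then (14) gives $\mathbf e^T\xi_I=0$ and $C\xi_I=0$. Since $M$ is bounded, compactness yields $\xi=o(h)$. By (16), also $(M\xi)_j=o(s_j)$ for $j\in I$.

Consequently, along this vector $x_g$ vanishes at $\lambda=1+o(h/V)$. The point there is $Z^{(2)}+o(h)$, and its entries $s_j$, $j\in I$, are $(1+o(1))2hz_j^*$.

We check that the variables in $P$ stay positive. The function $x^Ts$ is affine on the solution set of the linear system, and its value at $Z^{(2)}$ is $((1-\alpha_1)(1-\alpha_2)n+o(1))V^2$. Skew-symmetry gives $V\mathbf e^T(x+s)=nV^2+x^Ts$ on this set. Evaluating at $Z^{(2)}$, we find
$$ka_3/V=4k\gamma_1\gamma_2+\tfrac12n\alpha_1\alpha_2+o(1).$$
So $s_i$ stays $\Theta(V)$ for $i\in P$. By (5) and (15), over the whole segment $x_i$ is multiplied by
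$$2-\alpha_2\varphi(v_i)-\frac{a_3}{2\gamma_1V}+o(1)=\frac{n\alpha_1\alpha_2}{4k\gamma_1}+o(1)=\Theta(1).$$
Thus $x_g$ is the first variable to vanish.

*Second step size.* Consider the terms $\varphi(v_i)\dot w_i$ on the feasible segment. They are $-\Theta(V^2)$ for $i\in K$ and $O(1)$ for $i\in P$.

For $j\in I$, the term is $O(hV)$ if $v_j\ge1$, and $O(r(v_j)V/h)$ otherwise. In the latter case $r(v_j)=O(uV)$. This is immediate in case (L). In case (S), $w_j$ is log-concave in $\lambda$ and is at least $u^2$ at both ends, by (12). So $v_j\ge u$, and $r(v_j)=O(r(u))=O(uV)$. Hence the terms in $I$ are $o(V^2)$.

Finally, $\dot w_g=-\Theta(V^2)$. An accepted step must therefore have $\varphi(v_g)=-\Theta(1)$, so $x_g=\Theta(1/V)$. Its parameter is within $O(V^{-2})$ of the end of the segment, and the lemma follows. □

For any point, define
$$y=x_I/h,\qquad z=s_I/(2h),\qquad B=\mathbf e^Ty,\qquad E=z-Cy+\mathbf e .$$

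**Definition 2.** A strictly feasible point with $B\le5N$ is *regular* if, after a cyclic renumbering of $I$,
$$(y_2,\dots,y_k)\in\mathcal Y,\quad B\ge1/\eta,\quad z_k\le\eta,\quad \omega^{-1/4}\bar r\le r(v_k)\le\omega^{1/4}r(\underline u). \tag{17}$$

A cyclic renumbering does not change $C$. For large $V$, the last condition in (17) holds whenever $v_k\in[\underline u,\omega u]$. In case (L) it holds for all sufficiently small $v_k$.

At a regular point we write the step size as $\alpha=\lambda\alpha_*$, where
$$\alpha_*=\frac{2h^2y_kB}{r(v_k)}.$$
By (11),
$$\alpha_*=O(T/N),\qquad h^2=o(V^2\alpha_*). \tag{18}$$
We call the move with parameter $\lambda\in[0,2]$ *short* if $\|y(\lambda)\|_1\le4B$ and $|B(\lambda)-B|\le4$. A short move need not preserve positivity. We also put
$$D_i(\lambda)=r(v_i(\lambda))\frac d{d\lambda}\log\big(x_i(\lambda)s_i(\lambda)\big),\qquad A=m_{k-2}\Gamma\alpha_* .$$
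By (6), an accepted step satisfies $\sum_iD_i=o(A)$.

The next lemma describes one step of the spiral. Its two hypotheses are verified in Lemma 5.

**Lemma 4.** *If $\eta$ is small enough, the following holds for large $H$ and $V$. Suppose that at a regular point*

*i) $\|E(\lambda)\|_\infty\le\eta$ for every short move;*

*ii) if the move $\lambda=2$ is short, then $|\sum_{i\notin I}D_i(\lambda)-A|\le\eta A$ on $[0,2]$.*

*Then every accepted step is a short move, and the new point satisfies (17) after a cyclic renumbering.*

*Proof.* In this proof the constants do not depend on $\eta$, and $H,V$ are large in terms of $\eta$.

*Bounds on $r$.* Away from zero, $|r(t)|=O(t^2)$. On $[\omega u,1]$, $0\le r(t)=O(\bar r)$. Since $h^2B^2=O(T\bar r)$, it follows that
$$|r(t)|=O(\bar r)\qquad\text{for }\ \omega u\le t=O(hB). \tag{19}$$

At the regular point, $y_1=B+O(1)$ and $z_j=m_{j-1}B+O(1)$. So for $j<k$, the number $v_j^2$ lies between constant multiples of $h^2B$ and $h^2B^2$. We claim that
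$$|r(v_j)/r(v_k)-\chi|\le\eta\qquad(j<k).$$
In case (S), $r(v_j)=O(H^{-\beta}\bar r)$ if $v_j\le t_0$, and $|r(v_j)|=O(T\bar r)$ otherwise. In case (L), $\bar r=\Theta(1)$, so $hB\to0$ and all $v_j$, $j\in I$, tend to zero. This proves the claim.

*The direction.* System (5) now reads
$$z_jy_j(\lambda)+y_jz_j(\lambda)=2y_jz_j+\lambda y_kB\chi_j, \tag{20}$$
with $\chi_k=1$ and $\chi_j=\chi+O(\eta)$ for $j<k$.

Consider a short move, and let $\delta$ denote the change of a quantity. Summing (20) and using (7) gives
$$(2B-1)\delta B+E^T\delta y+y^T\delta E=\lambda y_kB\sum_j\chi_j .$$
By i), therefore,
$$\delta B=\tfrac12\lambda y_k\big(1+(k-1)\chi\big)+O(\eta). \tag{21}$$

For $2\le j<k$, equation (20) shows that $y_j(\lambda)=O(1)$. As $m_{k-1}=0$, we get $z_k(\lambda)=y_k(\lambda)+O(1)$. Equation (20) for $j=k$, together with (21), then yields
$$\begin{gathered}y_k(\lambda)=(\lambda+O(\eta))B,\qquad y_1(\lambda)=(1-\lambda+O(\eta))B,\\ z_j(\lambda)=\big((1-\lambda)m_{j-1}+\lambda m_j+O(\eta)\big)B\qquad(j\in I).\end{gathered} \tag{22}$$
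Substituting this into (20), we obtain
$$y_j(\lambda)=(1-\lambda)y_j+\lambda F_{j+1}+O(\eta)\qquad(2\le j<k), \tag{23}$$
where $F$ is evaluated at $(y_2,\dots,y_k)$.

In particular, $\|y(\lambda)\|_1\le(3+O(\eta))B$ and $|\delta B|\le3+O(\eta)$. So every short move satisfies the defining inequalities strictly. By continuity, all $\lambda\in[0,2]$ give short moves.

The functions in (22) and (23) are affine in $\lambda$. Hence these estimates may be differentiated, with errors of the same order.

*The blocking variable.* Let $\lambda$ be accepted. Positivity of $y_1(\lambda)$ gives $\lambda\le1+O(\eta)$. Hence $y_j(\lambda)=\Theta(1)$ for $2\le j<k$, and $z_j(\lambda)=\Theta(B)$ for $j\le k-2$. If $\lambda=1+O(\eta)$, then (8) and (23) also give
$$z_{k-1}(\lambda)=m_{k-2}\big(y_1(\lambda)-F_2\big)+O(\eta). \tag{24}$$
It follows that $y_1(\lambda)$ is bounded below by a positive constant. Indeed, if $y_1(\lambda)\le1$, then (24) applies, and its left-hand side is positive.

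By (19), we now have $D_j=O(B\bar r)$ for $j\le k-2$.

Both $y_k(\lambda)$ and $z_k(\lambda)$ increase with $\lambda$. So $D_k\ge0$ if $v_k(\lambda)\le1$, and $D_k=O(h^2B^2)=O(\bar r)$ otherwise.

On the other hand, (10) and (17) show that $A$ is at least a constant multiple of
$$\frac{\Gamma h^2B}{r(\underline u)}=\frac{-\psi'(\omega u)\,h^2B}{\underline u}\ge\frac{H^2B\bar r}{\omega}.$$
By ii) and $\sum_iD_i=o(A)$, we conclude that $-D_{k-1}\ge A/2$.

If $z_{k-1}(\lambda)>1/H$, then $v_{k-1}(\lambda)\ge\omega u$, and (19) gives $D_{k-1}=O(HB\bar r)$. This is impossible for large $H$. Therefore $z_{k-1}(\lambda)\le1/H\le\eta$, and $\lambda=1+O(\eta)$ by (22).

*The new point.* Renumber $j$ as $j+1$ modulo $k$, and mark the new values by primes. By (23) and (24),
$$(y_2',\dots,y_k')=F(y_2,\dots,y_k)+O(\eta),$$
which lies in $\mathcal Y$ for small $\eta$. We have shown that $z_k'\le\eta$, and $B'>B$ by (21).

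It remains to locate $v_k'$. Since $\lambda=1+O(\eta)$, (19) now gives $D_k=O(\bar r)$. Thus $-D_{k-1}=(1+O(\eta))A$. By (22) and (23), also
$$-D_{k-1}=(1+O(\eta))\,r(v_k')\,m_{k-2}B/z_k'.$$
Using $(v_k')^2=2h^2y_k'z_k'$, we obtain
$$r(v_k)\,\frac{r(v_k')}{(v_k')^2}=(1+O(\eta))\,\Gamma\,\frac{y_k}{y_k'}\in\big[\omega^{-1/2}\Gamma,\ \omega^{1/2}\Gamma\big].$$

The function $r(t)/t^2$ decreases on $(0,1]$ and is negative for $t>1$. By (10) and (17), the left-hand side exceeds $\omega^{3/4}\Gamma$ if $v_k'<\underline u$. It is less than $\omega^{-3/4}\Gamma$ if $v_k'>\omega u$. Hence $v_k'\in[\underline u,\omega u]$, and (17) holds at the new point. □

We now show that $K_+$ and $K_-$ supply the symmetric part of $C$ during $N$ steps.

**Lemma 5.** *Start at the second iterate and make at most $N$ short moves, each from a regular point. At the final point, $x_i$ and $s_i$ equal $(1+O(T))U$ for $i\in K$, and $E=o(1)$. If the last move has parameter $2$, then $\sum_{i\notin I}D_i(\lambda)=(1+o(1))A$ along that move.*

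*Proof. Size of the changes.* Suppose that all variables outside $I$ are still within a factor $2$ of their values in Lemma 3. Consider a short move of size $\alpha$. Then $\alpha=O(T/N)$, $\delta x_I=O(hN)$ and $\mathbf e^T\delta x_I=O(h)$.

The rows $Q$ of (5) give
$$\delta x_Q=O(\alpha/V+\|\delta x\|/V^2).$$
By (14), the rows $K$ give
$$\big(\operatorname{diag}(s_\pm/x_\pm)+W\big)\delta x_\pm=O(\alpha V+h+\|\delta x_Q\|).$$
The matrix on the left has a bounded inverse, since $W$ is skew-symmetric. It follows that the relative changes of $x_i$ and $s_i$ are
$$O(\alpha+h/V)\quad(i\in K),\qquad O(\alpha+hN/V)\quad(i\in Q). \tag{25}$$
Both are $O(T/N)$ by (11). By induction, the total relative change is $O(T)$, and the supposition holds throughout. This proves the first assertion.

*The difference of the two copies.* For a vector $a$ indexed by $K$, put $\bar a=(a_++a_-)/2$ and $\hat a=(a_+-a_-)/2$. Let $R=\|\hat x\|+\|\hat s\|$ and $w=xs$. Then
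$$\hat w=\bar s\hat x+\bar x\hat s,\qquad \hat s=W\hat x-hB\mathbf e+O(1/V). \tag{26}$$
At $Z^{(2)}$ we have $\hat w=0$. So Lemma 3 gives $R=O(h)$ and $\hat w=o(hV)$ at the second iterate.

The function $w\mapsto r(\sqrt w)$ is Lipschitz on $[1,\infty)$. Subtracting the equations (5) for the two copies therefore gives
$$\bar s\,\delta\hat x+\bar x\,\delta\hat s=O(\alpha\|\hat w\|)-\hat s\,\delta\bar x-\hat x\,\delta\bar s=O(VRT/N).$$
Also $\delta\hat s=W\delta\hat x+O(h)$ by (26). As before, skew-symmetry of $W$ implies
$$\|\delta\hat x\|+\|\delta\hat s\|=O(h+RT/N).$$
Over at most $N$ moves this gives $R=O(hN)$. Hence $\delta\hat x$ and $\delta\hat s$ are $O(h)$ in every move.

Since $\delta w=\alpha r(v)+\delta x\,\delta s$, we obtain
$$\delta\hat w=O(\alpha\|\hat w\|)+\delta\bar x\,\delta\hat s+\delta\bar s\,\delta\hat x=O\Big(\frac TN\big(\|\hat w\|+hV\big)\Big).$$
Thus $\hat w=o(hV)$ throughout.

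*The defect $E$.* We use the identity
$$2\hat w_j=(\bar s_j+\bar x_j)(\hat s_j+\hat x_j)-(\bar s_j-\bar x_j)(\hat s_j-\hat x_j).$$
As $\bar s_j-\bar x_j=O(TV)$, it gives
$$|\hat s_j+\hat x_j|\le O(T)\,|\hat s_j-\hat x_j|+o(h).$$
By (26) and the form of $W$,
$$\hat s_{j+1}-\hat x_{j+1}=\hat s_j+\hat x_j+O(1/V),\qquad \hat s_d+\hat x_d=\mathbf e^T\hat x-hB+O(1/V).$$
So each of the $d$ coordinates contributes a factor $O(T)$, and by (11),
$$\mathbf e^T\hat x-hB=O(T^dhN)+o(h)=o(h).$$
The first line of (14) now gives $E=(\mathbf e^T\hat x/h-B)\mathbf e+O(1/(hV))=o(1)$.

*The derivative.* Suppose that the last move has parameter $2$. For $i\notin I$, the derivative of $\log(x_is_i)$ at $\lambda=0$ is $-\alpha_*\varphi(v_i)$. On $[0,2]$ it changes by at most a constant times the square of the bound in (25). Using (18) and $N=O(V)$, we get
$$D_i=(1+o(1))U^2\alpha_*+O(V^2\alpha_*^2+h^2)=(1+o(1))U^2\alpha_*\qquad(i\in K),$$
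and $D_i=O(\alpha_*+h^2)=o(V^2\alpha_*)$ for $i\in Q$. Finally, $2dU^2=(1+o(1))m_{k-2}\Gamma$. □

## 5 Iteration complexity

**Theorem 1.** *Let $\psi$ be admissible, $d\ge1$ an integer and $\omega>1$. Put $n=2d+11$ in case (S) and $n=2d+7$ in case (L). There are constants $c,c_0>0$ and $\theta_0<1$, depending only on $\psi,d,\omega$, with the following property.*

*For every $\theta\in(\theta_0,1)$ there is a rational skew-symmetric $n\times n$ matrix $M$, whose entries are $O(1)$ and have $O(\log\frac1{1-\theta})$ bits, such that the following holds for $q=\mathbf e-M\mathbf e$. Run Algorithm 1 with $\varepsilon<n$ and $\tau\le c/(1-\theta)$. Use exact line search or, more generally, any step sizes with $|f'(\alpha)|\le c/(1-\theta)$. Then the first outer iteration contains at least*
$$c\left(\frac{-\psi'(\omega u)}{u}\right)^{\frac d{2d+1}}$$
*inner iterations, where $u\in(0,1)$ solves $-\psi'(u)=c_0(1-\theta)^{-1/2}$.*

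*Proof.* Take $M$ from Lemma 2 and put $c_0=\sqrt\Gamma/V$. Fix $\eta$ as in Lemma 4. Then fix $H$ so that, for all large $V$, the $o(1)$ terms in Lemmas 3 and 5 are as small as needed below. If $c\le1/H$, all steps are accepted.

By Lemma 3, the second iterate has $y=y^*+o(1)$ and $z_k=o(1)$. In case (S), (12) gives $v_k=(\sqrt\omega+o(1))u$. In case (L), $v_k\to0$. So this iterate is regular, with $B=O(1)$.

Suppose that $\ell<N$ further steps have been short moves through regular points. Any short move from the current point extends this sequence. Hence Lemma 5 gives hypotheses i) and ii) of Lemma 4. The next step is therefore short, and the new point satisfies (17). It has $B\le O(1)+4N\le5N$, so it is regular.

By induction and Lemmas 3 and 5, $v_i=\Theta(V)$ for $i\in K$ during the first $N+2$ steps. Since $\psi(t)/t^2\to\frac12$, we have $\Psi(v)>cV^2\ge\tau$ at all these iterates, provided $c$ is small. The definition of $N$ completes the proof. □

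**Corollary 1.** *Fix $\tau$ and $d$, use exact line search, and let $\theta\to1$. On self-dual LO problems, the worst-case number of inner iterations after one update is*

*i) $\Omega\big((1-\theta)^{-\frac{p+1}{2p}\cdot\frac d{2d+1}}\big)$ for the kernel (4), with $n=2d+11$;*

*ii) $\Omega\big((1-\theta)^{-\frac d{2d+1}}\big)$ for the logarithmic kernel, with $n=2d+7$;*

*iii) $\Omega\big((1-\theta)^{-a}\big)$ for every $a<\frac d{4d+2}$, for the exponential kernel of Section 2, with $n=2d+11$.*

*In particular, the exponent in (3) cannot be replaced by a number below $\frac{p+1}{4p}$, even if the constant may depend arbitrarily on $n$.*

*Proof.* If $-\psi'(t)=\Theta(t^{-p})$ near zero, then $u=\Theta(V^{-1/p})$ and $\Lambda=\Theta(V^{(p+1)/p})$. This gives i), and ii) with $p=1$.

For the exponential kernel, $1/u$ is asymptotic to $\log V$. So $\log\Lambda/\log V\to1/\omega$, and we take $\omega$ close to $1$.

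The last assertion follows from i) by taking $d$ large. □

**Corollary 2.** *Use the kernel (4), a fixed $\tau\ge1$ and exact line search. For every large integer $L$ there is a self-dual LO problem of order $13$, with $O(L)$ bits, on which Algorithm 1 with $\varepsilon=13\cdot2^{-L}$ takes $2^{\Omega(L)}$ steps if $\theta=1-2^{-L}$, and $O(L)$ steps if $\theta=\frac12$.*

*Proof.* The lower bound is Theorem 1 with $d=1$, evaluated as in Corollary 1. For $\theta=\frac12$ there are $L$ outer iterations, and each has $O(1)$ inner iterations by (3). □

## 6 Concluding remarks

For the trigonometric kernel of [5], the cost of one barrier update grows like a power of $1/(1-\theta)$ in the worst case. This remains true with exact line search, for LO problems, and in fixed dimension. The logarithmic kernel and the exponential kernel of Section 2 obey lower bounds of the same kind.

Our problems depend on $\theta$, and the result concerns $\theta\to1$. It says nothing about the dependence on $n$ for a fixed $\theta$.

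We have not determined the exact exponent. For the kernel (4), the infimum of the exponents valid for LO problems in every fixed dimension lies between $\frac{p+1}{4p}$ and $\frac{p+1}{2p}$.
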